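# A MEMORYLESS SYMMETRIC RANK-ONE METHOD WITH LOGARITHMIC DEPENDENCE ON THE LARGEST HESSIAN EIGENVALUE

Claude

*Autonomous unpublished manuscript*

*Abstract* Memoryless quasi-Newton methods store a single secant pair. We show that this pair suffices to remove the effect of the largest Hessian eigenvalue, up to logarithms, globally and for nonquadratic functions. Let the objective function be $\mu$-strongly convex, let the second largest eigenvalue of its Hessian be at most $L$ on the whole space, and let its gradient be $M$-Lipschitz on the initial level set. Nothing is assumed about the eigenvectors or about continuity of the Hessian. We give a new scaling parameter for the memoryless symmetric rank-one method of Nakayama, Narushima and Yabe (2018). With exact line searches and two restart tests that use no problem constants, the method reduces the optimality gap by a factor $\varepsilon$ in $O((L/\mu)\ln^2(eM/\mu)\ln(1/\varepsilon))$ iterations. With the same line search and tests, the memoryless BFGS method can need order $M/\mu$ iterations per digit even when $L/\mu=10$. The factor $L/\mu$ cannot be improved for our method. We also give a weaker bound for other scaling parameters under periodic restarts, and a bound for a regularized variant on nonconvex functions.

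**Keywords**: Nonlinear programming, unconstrained optimization, memoryless quasi-Newton method, symmetric rank-one formula, iteration complexity, Hessian eigenvalues

## 1. Introduction

We study the problem

$$\min\ f(x),\qquad x\in\boldsymbol R^n,\quad n\ge2, \tag{1.1}$$

for a differentiable function $f$ with gradient $g$. A line search method generates points

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

from directions $d_k$ and step sizes $\alpha_k>0$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Memoryless quasi-Newton methods, introduced by Shanno [17] for the BFGS formula, obtain $d_k$ by applying one update to the identity matrix. Nakayama, Narushima and Yabe [14] combined the symmetric rank-one (SR1) formula with the spectral scaling secant condition of Cheng and Li [5]. Their direction is

$$d_k=-g_k-\frac{p_{k-1}^Tg_k}{\gamma_{k-1}p_{k-1}^Ty_{k-1}}\,p_{k-1},\qquad p_{k-1}=s_{k-1}-\gamma_{k-1}y_{k-1}, \tag{1.3}$$

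where

$$\gamma_{k-1}=\Gamma_k\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2},\qquad 0<\Gamma_k<1. \tag{1.4}$$

They proved sufficient descent and, with safeguards, global convergence, and they left the choice of $\gamma_{k-1}$ open. Related scalings appear in Becker and Fadili [4] and in Moyi and Leong [13].

Global convergence does not distinguish these methods from the steepest descent method, and recent worst-case studies point in a negative direction. Das Gupta et al. [7] found strongly convex examples on which nonlinear conjugate gradient methods do no better than steepest descent. Kuruzov et al. [11] showed that even exact minimization over certain short memories is not accelerated. It is therefore natural to ask what one secant pair provably gains, and whether the choice of $\gamma_{k-1}$ matters for that gain.

The form of (1.3) suggests where to look. The underlying matrix differs from the identity in one eigenvalue, so the method might be insensitive to one eigenvalue of the Hessian. For quadratic functions, the conjugate gradient method is known to be insensitive to isolated large eigenvalues [3], but the proof uses polynomials in a fixed matrix. For nonquadratic functions, large eigenvalues have been removed by specially designed methods. Doikov and Rodomanov [8] use a fixed, known curvature matrix. Doikov et al. [9] and Liu et al. [12] estimate leading eigenvectors and assume a Lipschitz or similar condition on the Hessian. On the other hand, Asl and Overton [2] showed that a single kink can make the scaled memoryless BFGS method fail under an Armijo–Wolfe line search.

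We assume only that $f$ is $\mu$-strongly convex with a locally Lipschitz gradient, and that the second largest Hessian eigenvalue is at most $L$. The leading eigenvector may change from point to point. An example is the smoothed maximum

$$f=\tau\ln\left(e^{f_1/\tau}+e^{f_2/\tau}\right),\qquad \mu I\preceq\nabla^2f_i\preceq LI.$$

Its Hessian is a convex combination of the $\nabla^2f_i$ plus a positive semidefinite rank-one term of order $1/\tau$. For small $\tau$, this function typically has a narrow curved valley.

Let $M\ge L$ be a Lipschitz constant of $g$ on the initial level set. All our results use exact line searches, and they are as follows.

- With a new choice of $\gamma_{k-1}$ and two restart tests, the method (1.3) reduces the optimality gap by a factor $\varepsilon$ within
$$O\left(\frac L\mu\,\ln^2\frac{eM}{\mu}\,\ln\frac1\varepsilon\right) \tag{1.5}$$
iterations (Theorem 3.1). It uses none of $\mu$, $L$ and $M$. Steepest descent can need order $M/\mu$ iterations per digit even when $L=\mu$ [1].
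- With the same restart tests, the memoryless BFGS method can need order $M/\mu$ iterations per digit when $L/\mu=10$ (Theorem 4.1).
- Our method can need order $L/\mu$ iterations per digit when the third eigenvalue equals $\mu$ (Theorem 4.2). In this sense it removes exactly one eigenvalue.
- Under Powell's test and periodic restarts with a period of order $\ln(eM/L)$, every choice (1.4), and also the memoryless BFGS method, obeys (1.5) with $(L/\mu)^2$ in place of $L/\mu$ (Theorem 3.2). A regularized version, which uses $L$ and $M$, applies to nonconvex functions (Theorem 3.3).

To our knowledge, no global bound of the type (1.5) has been published for a memoryless quasi-Newton or nonlinear conjugate gradient method.

Section 2 defines the method. The upper bounds are proved in Section 3, and the lower bounds are given in Section 4.

## 2. Our Method

From now on, $\alpha_k$ minimizes the objective function along $d_k$, and the iteration stops if $g_k=0$. For a descent direction $d_k$, we put

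$$u_k=\frac{d_k}{\|d_k\|},\qquad \nu_k=-g_k^Tu_k>0 .$$

The exact line search gives

$$g_{k+1}^Tu_k=0,\qquad u_k^Ty_k=\nu_k . \tag{2.1}$$

Hence (1.3) reduces to

$$d_k=-g_k+\frac{y_{k-1}^Tg_k}{p_{k-1}^Ty_{k-1}}\,p_{k-1}. \tag{2.2}$$

We also allow $\Gamma_k=0$ in (2.2). This gives the Hestenes–Stiefel direction [10], which equals the memoryless BFGS direction under the exact line search [17].

In place of the angle test of [14], we use the restart tests

$$|g_k^Tg_{k-1}|\ge\tfrac15\|g_k\|^2 \tag{2.3}$$

and

$$\|g_k\|\le\tfrac18\|g_{k-1}\| . \tag{2.4}$$

The first is Powell's test [16]. An index at which we set $d_k=-g_k$ is called a *restart*, and the steps from one restart up to the next form a *cycle*. Every method below uses (2.2) only when (2.3) fails. In that case,

$$\tfrac45\|g_k\|^2<y_{k-1}^Tg_k<\tfrac65\|g_k\|^2,\qquad \|y_{k-1}\|^2\ge\|g_{k-1}\|^2+\tfrac35\|g_k\|^2. \tag{2.5}$$

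We propose the parameter

$$\Gamma_k=\frac1{1+c_k},\qquad c_k=\frac{y_{k-1}^Tg_k}{\|y_{k-1}\|\,\|g_k\|}. \tag{2.6}$$

By (2.5), we have $0<c_k\le1$, so that $1/2\le\Gamma_k<1$.

**Algorithm 2.1.** Apply (1.2) with the exact line search. Set $d_k=-g_k$ if $k=0$ or if (2.3) or (2.4) holds. Otherwise, compute $d_k$ from (2.2), (1.4) and (2.6).

The next theorem explains the choice (2.6). Its first inequality is the sufficient descent property of [14].

**Theorem 2.1.** *Suppose that $d_{k-1}$ is a descent direction, that (2.3) fails and that $0\le\Gamma_k<1$. Then the direction (2.2) satisfies $g_k^Td_k\le-\|g_k\|^2$ and $d_k^Ty_{k-1}=0$. It is a positive multiple of $u_{k-1}-\nu_{k-1}q_k$, where*

$$q_k=\Gamma_k\frac{y_{k-1}}{\|y_{k-1}\|^2}+(1-\Gamma_k)\frac{g_k}{y_{k-1}^Tg_k}. \tag{2.7}$$

*For the choice (2.6), we have in addition*

$$u_k=u_{k-1}-\nu_{k-1}q_k,\qquad \frac{\nu_k}{\|g_k\|}=\frac{\nu_{k-1}}{\|y_{k-1}\|}. \tag{2.8}$$

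*Proof.* We omit the indices of $g_k$, $q_k$, $c_k$, $\Gamma_k$, $s_{k-1}$, $y_{k-1}$ and $p_{k-1}$. We have $p^Ty=(1-\Gamma)s^Ty>0$ and $p^Tg=-\gamma_{k-1}y^Tg$. The first two claims follow from these relations and (2.2). Since $s/s^Ty=u_{k-1}/\nu_{k-1}$, we also have

$$d_k=\frac{y^Tg}{(1-\Gamma)\nu_{k-1}}\,(u_{k-1}-\nu_{k-1}q).$$

A direct calculation with (2.1) gives

$$\|u_{k-1}-\nu_{k-1}q\|^2=1+\frac{\nu_{k-1}^2}{\|y\|^2}\left(\frac{(1-\Gamma)^2}{c^2}-\Gamma^2\right),\qquad q^Tg=\frac{\|g\|}{\|y\|}\left(\Gamma c+\frac{1-\Gamma}{c}\right).$$

For $\Gamma=1/(1+c)$, these quantities equal $1$ and $\|g\|/\|y\|$, respectively. This proves (2.8). □

Thus (2.6) makes the angle between $d_k$ and $-g_k$ equal to the angle between $s_{k-1}$ and $y_{k-1}$.

The first two directions of a cycle do not depend on the parameter. Number the steps of a cycle from $0$, and suppose that $g_1\ne0$. Then $g_1^Tg_0=0$, so (2.3) fails at $k=1$. The direction (2.2) lies in the span of $g_0$ and $g_1$ and is orthogonal to $y_0$. Therefore

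$$u_1=-\frac{\bar g}{\|\bar g\|},\qquad \bar g=\frac{\|g_1\|^2g_0+\|g_0\|^2g_1}{\|g_0\|^2+\|g_1\|^2},\qquad \nu_1=\|\bar g\|=\frac{\|g_0\|\,\|g_1\|}{\|y_0\|}. \tag{2.9}$$

The vector $\bar g$ is the shortest convex combination of $g_0$ and $g_1$, as in Wolfe's conjugate subgradient method [18].

## 3. Global Convergence Rate of Our Method

Strongly convex functions are treated in Section 3.1, and nonconvex functions in Section 3.2. Both parts rest on two lemmas, which we prove under the following assumption. The eigenvalues of a symmetric matrix are written $\lambda_1\ge\dots\ge\lambda_n$.

**Assumption 3.1.** *The function $f$ is $\mu$-strongly convex on $\boldsymbol R^n$ with $\mu>0$, its gradient is locally Lipschitz continuous, and*

$$\lambda_2(\nabla^2f(x))\le L\quad\text{for almost every }x\in\boldsymbol R^n .$$

*The number $M\ge L$ is a Lipschitz constant of $g$ on $\{x\mid f(x)\le f(x_0)\}$.*

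Let $x_*$ be the minimizer, and put $E_k=f(x_k)-f(x_*)$ and $\kappa=M/\mu$. Strong convexity, the Lipschitz bound and (2.1) give

$$E_k-E_{k+1}\ge\frac\mu2\|s_k\|^2,\qquad E_k\ge\frac\mu2\|x_k-x_*\|^2,\qquad 2\mu E_k\le\|g_k\|^2\le2\kappa^2\mu E_k. \tag{3.1}$$

With the convex conjugate $f^*$, we define

$$\Psi_x(v)=f^*(v)+f(x)-v^Tx .$$

This function of $v$ is convex and nonnegative, and

$$\Psi_x(g(z))=f(x)-f(z)-g(z)^T(x-z). \tag{3.2}$$

The first lemma shows that three gradients with small linearization errors at a common point are almost collinear. It is the only place where the eigenvalue bound is used directly.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $\Psi_x(v_i)\le\theta$ for $i=1,2,3$, where $v_1\ne v_2$. If $u$ is a unit vector orthogonal to $v_2-v_1$, then*

$$|u^T(v_3-v_1)|\le4\sqrt{L\theta}\left(1+\frac{\|v_3-v_1\|}{\|v_2-v_1\|}\right).$$

*Proof.* We may assume that the three points are not collinear. Let $w_1,w_2$ be orthonormal vectors parallel to their plane.

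The map $g$ is a bijection with the Lipschitz inverse $\nabla f^*$, and it maps null sets to null sets. Hence, for almost every $v$, the matrix $\nabla^2f^*(v)$ is the inverse of a Hessian of $f$ with $\lambda_2\le L$. It is therefore positive definite, and its eigenvectors with eigenvalues at least $1/L$ span a space of dimension at least $n-1$. This space contains a unit vector of $\operatorname{span}\{w_1,w_2\}$. Consequently,

$$w_1^T\nabla^2\Psi_x(v)w_1+w_2^T\nabla^2\Psi_x(v)w_2\ge\frac1L\quad\text{for almost every }v.$$

Since $\nabla\Psi_x$ is Lipschitz continuous, every mollification $\tilde\Psi$ of $\Psi_x$ satisfies this linear inequality at all points.

Let $v_0$ and $R$ be the center and the radius of the inscribed circle of the triangle. The function $\tilde\Psi(v)-\|v-v_0\|^2/(4L)$ is subharmonic on the plane of the triangle. We apply the mean value inequality and let $\tilde\Psi$ tend to $\Psi_x$. This shows that the mean of $\Psi_x$ over the circle is at least $\Psi_x(v_0)+R^2/(4L)$. Since $0\le\Psi_x\le\theta$ on the triangle, we obtain $R\le2\sqrt{L\theta}$.

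The area of the triangle is at least $\frac12\|v_2-v_1\|\,|u^T(v_3-v_1)|$, and its perimeter is at most $2(\|v_2-v_1\|+\|v_3-v_1\|)$. The claim follows because $R$ is twice the area divided by the perimeter. □

We now put

$$\eta=\frac1{30000},\qquad J_0=\left\lceil2+\log_{10}\frac ML\right\rceil .$$

A single step may have length of order $\|g_k\|/M$. The second lemma shows that a whole cycle travels a distance governed by $L$. As long as the distance is small, the gradient norm must grow geometrically, and such growth activates neither restart test.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $m\ge2$ and $d_0=-g_0$. For $1\le k\le m-1$, suppose that (2.3) fails and that $d_k$ is given by (2.2) with any $\Gamma_k\in[0,1)$. If $\|g_m\|<10\|g_{m-1}\|$ or $m\ge J_0$, then*

$$S:=\sum_{k=0}^{m-1}\|s_k\|>\frac{\eta\,\nu_1}{L}.$$

*Proof.* Write $\nu=\nu_1$ and $\Psi_k=\Psi_{x_k}$, and assume that $S\le\eta\nu/L$. We prove by induction that

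$$\frac\nu2\le\nu_k\le2\nu\quad\text{and}\quad\|g_{k+1}\|\ge10\|g_k\|\qquad(1\le k\le m-1). \tag{3.3}$$

We first bound the linearization errors. By (3.2), (2.1) and convexity,

$$\Psi_k(g_k)=0,\qquad \Psi_k(g_{k+1})=E_k-E_{k+1}\le\nu_k\|s_k\|,\qquad \Psi_k(g_{k-1})\le\nu_{k-1}\|s_{k-1}\|. \tag{3.4}$$

The weight of $g_0$ in $\bar g$ is $\nu^2/\|g_0\|^2$, and $\nu\le\nu_0=\|g_0\|$. Thus $\Psi_1(\bar g)\le\nu\|s_0\|$, and

$$\Psi_k(\bar g)=\Psi_1(\bar g)+E_k-E_1-\bar g^T(x_k-x_1)\le\nu S. \tag{3.5}$$

We shall use Lemma 3.1 with $x=x_k$, $u=u_k$, $v_1=g_k$ and $\theta=2\nu S$. Since $4\sqrt{2\eta}<1/30$, its conclusion becomes

$$|u_k^T(v_3-g_k)|\le\frac\nu{30}\left(1+\frac{\|v_3-g_k\|}{\|v_2-g_k\|}\right). \tag{3.6}$$

In each application, $v_2-g_k$ is a multiple of $y_{k-1}$, which is orthogonal to $u_k$ by Theorem 2.1.

Assume (3.3) for all positive indices smaller than $k$. The first inequality is trivial for $k=1$, so let $k\ge2$. For $2\le i\le k$, we have

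$$\|g_i\|\ge10^{i-1}\nu,\qquad y_{i-1}^Tg_i\ge0.9\|g_i\|^2,\qquad \|y_{i-1}\|\ge0.9\|g_i\| .$$

Hence (2.7) gives $\|q_i\|\le1/(0.9\|g_i\|)$. The vector $u_i$ is the normalization of $u_{i-1}-\nu_{i-1}q_i$, so $\|u_i-u_{i-1}\|\le2\nu_{i-1}\|q_i\|$. It follows that

$$\|u_k-u_1\|\le\frac4{0.9}\sum_{i\ge2}10^{1-i}<\frac12,\qquad\text{and hence}\qquad \frac78\le u_k^Tu_1\le1 .$$

By (3.4) and (3.5), we may take $v_2=g_{k-1}$ and $v_3=\bar g=-\nu u_1$ in (3.6). This yields

$$|\nu_k-\nu\,u_k^Tu_1|\le\frac\nu{30}\left(1+\frac{1.1}{0.9}\right)<\frac\nu{10},$$

which proves the first inequality in (3.3).

For the second inequality, we take $v_3=g_{k+1}$, which is now admissible by (3.4). If $k\ge2$, we take $v_2=g_{k-1}$. If $k=1$, we take $v_2=g_1-ty_0$ with $t=\|g_1\|/\|y_0\|\le1$; then $\Psi_1(v_2)\le t\|g_0\|\|s_0\|=\nu\|s_0\|$. In both cases $\|v_2-g_k\|\ge0.9\|g_k\|$, and (3.6) gives

$$\frac\nu2\le\nu_k=u_k^Ty_k\le\frac\nu{30}\left(1+\frac{\|y_k\|}{0.9\|g_k\|}\right).$$

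Thus $\|y_k\|\ge12.6\|g_k\|$, and so $\|g_{k+1}\|\ge10\|g_k\|$. This completes the induction.

Relation (3.3) contradicts $\|g_m\|<10\|g_{m-1}\|$. If $m\ge J_0$, it gives $\|g_m\|\ge10(M/L)\|g_1\|$. This is also impossible, because $\|g_m\|\le\|g_1\|+MS\le2(M/L)\|g_1\|$. □

### 3.1. Convergence rate for strongly convex objective functions

The choice (2.6) has two further consequences. The first is that a long cycle converges at a rate independent of $f$, apart from a factor polynomial in $\kappa$.

**Lemma 3.3.** *Let Assumption 3.1 hold, and consider Algorithm 2.1. If none of the indices $j+1,\dots,k$ is a restart, then*

$$E_k\le\kappa^6\,(4/9)^{k-j}E_j .$$

*Proof.* Let $j<i\le k$. By (2.5), we have $\|y_{i-1}\|^2\ge\frac32\|g_i\|\|g_{i-1}\|$. Hence (2.8) gives

$$\frac{\nu_i^2}{\|g_i\|}=\frac{\|g_i\|\|g_{i-1}\|}{\|y_{i-1}\|^2}\cdot\frac{\nu_{i-1}^2}{\|g_{i-1}\|}\le\frac23\cdot\frac{\nu_{i-1}^2}{\|g_{i-1}\|}.$$

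Again by (2.8),

$$\frac{\nu_k}{\|g_k\|}=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|\|y_{k-1}\|}\ge\frac1\kappa .$$

Since $\nu_j\le\|g_j\|$, these relations imply $\|g_k\|\le\kappa^2(2/3)^{k-j}\|g_j\|$. The claim follows from (3.1). □

The second consequence is that the distance travelled brings the iterate closer to $x_*$, up to a second-order term. This is a nonlinear counterpart of the decrease of the Euclidean error in the linear conjugate gradient method [10].

**Lemma 3.4.** *Let Assumption 3.1 hold. Consider a cycle of Algorithm 2.1 with steps $s_0,\dots,s_{m-1}$, where $m\ge1$, and let $S$ be their total length. Then*

$$\frac12\|x_m-x_*\|^2\le\frac12\|x_0-x_*\|^2-\frac{E_mS}{\|g_0\|}+\frac{S^2}2 .$$

*Proof.* By (2.6)–(2.8), we have $u_k=u_{k-1}-a_kg_k+b_kg_{k-1}$ for $1\le k\le m-1$, where

$$b_k=\frac{\nu_{k-1}}{(1+c_k)\|y_{k-1}\|^2},\qquad a_k=b_k\left(1+\frac{\|y_{k-1}\|}{\|g_k\|}\right)=\frac{\nu_k}{\|g_k\|^2}\cdot\frac{1+\|g_k\|/\|y_{k-1}\|}{1+c_k}.$$

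We also put $a_0=1/\|g_0\|$. By (2.5), we have $\|g_k\|/\|y_{k-1}\|\ge5c_k/6$. Since $c_k\le1$, it follows that

$$a_k\ge\frac{11}{12}\cdot\frac{\nu_k}{\|g_k\|^2}\qquad(0\le k\le m-1).$$

If $k+1\le m-1$, then both tests fail at $k+1$. Hence $\|y_k\|\ge\|g_k\|$ and

$$c_{k+1}\|y_k\|^2\ge\tfrac45\|g_{k+1}\|\|y_k\|\ge\tfrac1{10}\|g_k\|^2 .$$

Therefore

$$b_{k+1}\le\frac{10}{11}\cdot\frac{\nu_k}{\|g_k\|^2}\le a_k. \tag{3.7}$$

Define $h_k=g_k^T(x_k-x_*)\ge E_k$ and $\phi_k=u_k^T(x_*-x_k)$. Then $\phi_0=a_0h_0$. Since $g_{k-1}^Ts_{k-1}<0$, we have

$$\phi_k\ge\phi_{k-1}-\|s_{k-1}\|+a_kh_k-b_kh_{k-1}.$$

We sum these inequalities and use (3.7) and $a_i\ge b_i$. This gives

$$\phi_k+\sum_{i<k}\|s_i\|\ge a_kh_k+\sum_{i<k}(a_i-b_{i+1})h_i\ge E_m\Big(a_0+\sum_{i=1}^k(a_i-b_i)\Big)\ge\frac{E_m}{\|g_0\|}.$$

The lemma follows by inserting this bound into

$$\tfrac12\|x_{k+1}-x_*\|^2-\tfrac12\|x_k-x_*\|^2=-\|s_k\|\phi_k+\tfrac12\|s_k\|^2$$

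and summing over $k=0,\dots,m-1$. □

We can now prove the main theorem. Here and below, $C$ denotes an absolute constant.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le1/2$. Then Algorithm 2.1 reaches $E_k\le\varepsilon E_0$ after at most*

$$C\,\frac L\mu\,\ln^2\frac{eM}\mu\,\ln\frac1\varepsilon$$

*iterations.*

*Proof.* Put $\ell=\lceil\log_2(2\kappa^6)\rceil$. Let $k_0<k_1$ satisfy $E_{k_1}>E/2$, where $E=E_{k_0}$. It suffices to show that $k_1-k_0\le C\ell^2L/\mu$.

By Lemma 3.3, any $\ell$ consecutive indices in $(k_0,k_1]$ include a restart. Thus every cycle contained in $[k_0,k_1]$ has at most $\ell$ steps, and so do the incomplete cycles at the two ends. A cycle with one step is ended by (2.4). By (3.1), fewer than $\ell$ such cycles can occur in succession in $[k_0,k_1]$. Let $N$ be the number of cycles in $[k_0,k_1]$ that have at least two steps. Then

$$k_1-k_0\le(2N+3)\ell. \tag{3.8}$$

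Consider one of these $N$ cycles, with its steps numbered from $0$ to $m-1$. Since $\|g_1\|>\|g_0\|/8$, formula (2.9) gives $\nu_1\ge\|g_0\|/9$. Either restart test at its end implies $\|g_m\|\le5\|g_{m-1}\|$. Hence Lemma 3.2 shows that

$$\frac{E_mS}{\|g_0\|}\ge\frac{\eta E}{18L}.$$

For every cycle in $[k_0,k_1]$, the Cauchy–Schwarz inequality and (3.1) show that $S^2/2$ is at most $\ell/\mu$ times the decrease of $f$ over that cycle. The total decrease is less than $E/2$. Summing Lemma 3.4 over all these cycles and using (3.1), we obtain

$$N\,\frac{\eta E}{18L}\le\frac E\mu+\frac{\ell E}{2\mu}.$$

Thus $N\le9(\ell+2)L/(\eta\mu)$, and (3.8) gives the required bound. □

Other parameters can be covered if a counter limits the length of the cycles. The next theorem includes the parameters of [13, 14] and the memoryless BFGS method.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $0<\varepsilon\le1/2$, and let $J\ge J_0$ be an integer. Consider the method (1.2) and (2.2) with the exact line search and arbitrary $\Gamma_k\in[0,1)$. Suppose that it restarts exactly when $k=0$, when (2.3) holds, or when the current cycle has reached $J$ steps. Then it reaches $E_k\le\varepsilon E_0$ after at most*

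$$C\,J\,J_0\left(\frac L\mu\right)^2\ln\frac1\varepsilon$$

*iterations.*

*Proof.* Consider a cycle with $m$ steps that does not end at $x_*$. Then $m\ge2$, and Lemma 3.2 applies to its first $\min\{m,J_0\}$ steps. By (2.9) and (3.1),

$$\nu_1^2\ge\tfrac12\min\{\|g_0\|^2,\|g_1\|^2\}\ge\mu E_m .$$

Therefore

$$E_0-E_m\ge\frac\mu{2J_0}\left(\frac{\eta\nu_1}L\right)^2\ge\frac{\eta^2\mu^2}{2J_0L^2}\,E_m .$$

Since each cycle has at most $J$ steps, the claim follows. □

### 3.2. Convergence rate for general objective functions

We now drop convexity and regularize each cycle.

**Assumption 3.2.** *The function $f$ is bounded below, and its gradient is $M$-Lipschitz continuous on $\boldsymbol R^n$. For some $L\in(0,M]$, the inequalities $\lambda_2(\nabla^2f(x))\le L$ and $\lambda_n(\nabla^2f(x))\ge-L$ hold almost everywhere.*

Given the current point $\bar x$, we perform one cycle of the method in Theorem 3.2, with $J=J_0$, on

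$$F(x)=f(x)+L\|x-\bar x\|^2,$$

starting from $\bar x$. The cycle also ends if $\nabla F$ vanishes. Its last point becomes the next $\bar x$.

**Theorem 3.3.** *Let Assumption 3.2 hold, and let $\varepsilon>0$. For arbitrary $\Gamma_k\in[0,1)$, the above method generates a point with $\|g(x_k)\|\le\varepsilon$ after at most*

$$1+C\,J_0^2\,\frac{L\,(f(x_0)-\inf f)}{\varepsilon^2}$$

*iterations.*

*Proof.* The function $F$ satisfies Assumption 3.1 with the constants $L$, $3L$ and $M+2L$ in place of $\mu$, $L$ and $M$. Moreover, $(M+2L)/(3L)\le M/L$.

Consider a cycle of total length $S$ such that $\|g\|>\varepsilon$ at its first two points $x_0=\bar x$ and $x_1$. If $\|s_0\|<\varepsilon/(4L)$, then $\|\nabla F(x_1)\|>\varepsilon/2$. In this case (2.9), applied to $F$, gives $\nu_1\ge\varepsilon/3$, and Lemma 3.2 gives $S\ge\eta\varepsilon/(9L)$. The same bound is immediate if $\|s_0\|\ge\varepsilon/(4L)$.

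Since $f\le F$ and $f(\bar x)=F(\bar x)$, relation (3.1) shows that the cycle decreases $f$ by at least

$$\frac{LS^2}{2J_0}\ge\frac{\eta^2\varepsilon^2}{162J_0L}.$$

Each cycle has at most $J_0$ steps, and the claim follows. □

## 4. Lower Bounds

We first show that Theorem 3.1 depends on the scaling parameter: it becomes false if (2.6) is replaced by $\Gamma_k=0$.

**Theorem 4.1.** *For every $\Lambda\ge10$, there are a function $f$ on $\boldsymbol R^3$ and a starting point with the following properties. Assumption 3.1 holds with $\mu=1/2$, $L=5$ and $M=\Lambda+4$. The iterates of the memoryless BFGS method with the exact line search and $d_0=-g_0$ never satisfy (2.3) or (2.4), and*

$$E_{k+1}\ge\left(1-\frac8\Lambda\right)E_k>0\quad\text{for all sufficiently large }k.$$

On this function, Algorithm 2.1 needs $O(\ln^2\Lambda)$ iterations per digit. The memoryless BFGS method eventually needs at least a constant multiple of $\Lambda$, whether it uses both tests, Powell's test alone, or no restarts. The proof is given in the Appendix.

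Next we show that the factor $L/\mu$ is necessary, and that the second eigenvalue cannot be replaced by the third.

**Theorem 4.2.** *There is an absolute constant $L_0$ with the following property. For every sufficiently small $\mu>0$, there is a function $f$ on $\boldsymbol R^3$ that satisfies Assumption 3.1 with $L=M=L_0$ and has $\lambda_3(\nabla^2f)=\mu$ almost everywhere. From a suitable starting point, Algorithm 2.1 and all methods of Theorem 3.2 give*

$$E_{2k}=(1-5\mu)^{2k}E_0\qquad(k\ge0).$$

*Proof.* Put $t=1-\mu$ and $\rho=1-5\mu$. Choose $h_0,h_1\in\boldsymbol R^2$, continuously in $\mu$, such that

$$\|h_0\|^2=3,\qquad h_0^Th_1=-1,\qquad \|h_1\|^2=\frac4t-1 .$$

Let $z_0=(3h_0+2h_1)/(1+\rho)$, $z_1=z_0-h_0$ and $B_{ij}=h_i^Tz_j$. The vectors $z_0$ and $z_1$ are linearly independent. We define an even function $\varphi$, homogeneous of degree two, by

$$\varphi(az_0+bz_1)=\frac{B_{00}a^2+(B_{01}+B_{10})ab+B_{11}b^2}2+\frac{B_{01}-B_{10}}2\,\chi(a,b),$$

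where $\chi(a,b)=ab(a^2-b^2)/(a^2+b^2)$ and $\chi(0,0)=0$. Since $\nabla\chi(1,0)=(0,1)$ and $\nabla\chi(0,1)=(-1,0)$, we have $\nabla\varphi(z_i)=h_i$ for $i=0,1$.

In polar coordinates, $\chi=\frac14r^2\sin4\vartheta$. Its Hessian has the eigenvalues

$$-\tfrac32\sin4\vartheta\pm\sqrt{1+3\sin^24\vartheta},$$

so its norm is at most $7/2$. At $\mu=0$, we have $(B_{00},B_{01},B_{10},B_{11})=(\frac72,\frac12,\frac32,\frac52)$. In the variables $(a,b)$, the quadratic part of $\varphi$ then has the smallest Hessian eigenvalue $3-\sqrt5/2>7/4$, and the other part has a Hessian of norm at most $7/4$. By continuity, $\mu I\preceq\nabla^2\varphi\preceq L_0I$ away from the origin for all small $\mu$, with an absolute constant $L_0$.

Let $f(v,z)=\frac\mu2v^2+\varphi(z)$, and consider the points

$$x_0=(1/\mu,\,z_0),\qquad x_1=x_0-(1,\,h_0),\qquad x_2=x_1-2\,(2,\,h_0+h_1)=\rho\,(1/\mu,\,-z_0).$$

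Their gradients are $g_0=(1,h_0)$, $g_1=t(1,h_1)$ and $g_2=\rho(1,-h_0)$. We have $g_1^Tg_0=0$, $\|g_0\|^2=4$ and $\|g_1\|^2=4t$. Thus $x_1$ results from the exact steepest descent step, and no restart occurs there.

By (2.9), $d_1$ is a positive multiple of $-(2,h_0+h_1)$. This vector is orthogonal to $g_2$, so the next iterate is $x_2$. There $g_2^Tg_1=2\rho t\ge\frac12\|g_2\|^2$, and (2.3) causes a restart. Since $f$ is homogeneous of degree two and even in $z$, the cycle repeats with the scale factor $\rho$. □

## 5. Conclusion

We have given a scaling parameter and a restart rule for which the iteration complexity of the memoryless SR1 method on strongly convex functions is governed by the second largest Hessian eigenvalue. The largest eigenvalue enters only through a squared logarithm. The memoryless BFGS method does not have this property under the same restart tests, although suitable periodic restarts give it a weaker form.

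The analysis uses exact line searches and counts iterations, not gradient evaluations. It does not cover the angle test of [14]. The absolute constants are large, and we make no claim about numerical performance. It remains open whether the results extend to Wolfe line searches with fixed parameters, and what the exact dependence on $M$ is.

## Appendix

### Proof of Theorem 4.1

Crowder and Wolfe [6] and Powell [15] showed that the conjugate gradient method can converge only linearly on a quadratic function when its first direction is not $-g_0$. We take a family of three-dimensional orbits of this kind, move slowly along the family, and attach a steepest descent step at the beginning.

For a strongly convex function, the steps $s_k$ with $k\ge1$ are those of the memoryless BFGS method with the exact line search if, for all $k\ge1$,

$$g_k^Ts_{k-1}=0,\qquad s_k\in\{-\alpha g_k+\beta s_{k-1}\mid\alpha>0,\ \beta\in\boldsymbol R\},\qquad s_k^Ty_{k-1}=0. \tag{A.1}$$

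*Step 1: orbits on quadratic functions.* Identify $\boldsymbol R^3$ with $\boldsymbol C\times\boldsymbol R$. For $0<\rho<1$, put

$$c=\frac{1+\rho}2,\qquad \vartheta=\arccos c,\qquad \lambda(\rho)=\frac{(1+\rho)^2}{1-\rho}.$$

Define the linear maps $A_\rho(z,w)=(z,\lambda(\rho)w)$ and $R_\rho(z,w)=(e^{i\vartheta}z,-w)$. All these maps commute, and $R_\rho$ is orthogonal. Let

$$G_\rho=(1,\sqrt c),\qquad S_\rho=A_\rho^{-1}(\rho R_\rho-I)G_\rho=\left(\rho e^{i\vartheta}-1,\ -\frac{1-\rho}{2\sqrt c}\right).$$

For the function $\frac12x^TA_\rho x$, the points $A_\rho^{-1}(\rho R_\rho)^kG_\rho$ have the gradients $g_k=(\rho R_\rho)^kG_\rho$ and the steps $s_k=(\rho R_\rho)^kS_\rho$. Substitution shows that, for all integers $k$,

$$g_k^Tg_{k-1}=0,\qquad g_k^Ts_{k-1}=0,\qquad s_k=\rho^2s_{k-1}-(1-\rho)g_k. \tag{A.2}$$

These relations give $s_{k-1}^Ty_{k-1}=(1-\rho)\|g_{k-1}\|^2$. Since $\|g_k\|=\rho\|g_{k-1}\|$, they also give $s_k^Ty_{k-1}=0$. Thus (A.1) holds.

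*Step 2: a slowly varying orbit.* Let $\rho_*\in(1/5,1)$ satisfy $\lambda(\rho_*)=\Lambda$. Choose a nondecreasing sequence with $\rho_0=\rho_1=1/5$, with increments at most $\delta$, and with $\rho_k=\rho_*$ for large $k$. Below, $\delta>0$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $\Lambda$.

Put $Q_0=I$, $Q_{k+1}=R_{\rho_k}Q_k$ and $\sigma_k=Q_kS_{\rho_k}$. Let $\tilde g_0=G_{\rho_0}$ and $t_0=1$. For $k\ge1$, let

$$\tilde g_k=-\frac1{1-\rho_k}\left(\sigma_k-\frac{\sigma_k^T\sigma_{k-1}}{\|\sigma_{k-1}\|^2}\sigma_{k-1}\right),\qquad t_k=t_{k-1}\frac{\sigma_k^T\tilde g_{k-1}}{\sigma_k^T\tilde g_k}.$$

The quantities $Q_k^{-1}\tilde g_k$ and $t_k/t_{k-1}$ are smooth functions of at most three consecutive parameters in $[1/5,\rho_*]$. Step 1 gives their values when these parameters coincide. Hence

$$\tilde g_k=Q_kG_{\rho_k}+O(\delta),\qquad t_k/t_{k-1}=\rho_k+O(\delta).$$

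In particular, $t_k$ is positive and decreases geometrically. Now define

$$g_k=t_k\tilde g_k,\qquad s_k=t_k\sigma_k,\qquad x_k=(z_k,w_k)=-\sum_{j\ge k}s_j .$$

These sequences satisfy (A.1) exactly, by construction. The points $\xi_k=t_kQ_kA_{\rho_k}^{-1}G_{\rho_k}$ satisfy $\xi_{k+1}-\xi_k=s_k+O(\delta t_k)$. Summation gives

$$x_k=\xi_k+O(\delta t_k),\qquad g_k=A_{\rho_k}x_k+O(\delta t_k). \tag{A.3}$$

All error terms vanish for large $k$. By (A.2), we also have $|g_k^Tg_{k-1}|=O(\delta)\|g_k\|^2$, and $\|g_k\|/\|g_{k-1}\|=\rho_k+O(\delta)>1/8$. Thus neither restart test holds.

*Step 3: a function with these gradients.* By (A.3), $|w_{k+1}|/|w_k|=\rho_k+O(\delta)<1$. Define an even function $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(w)=\lambda(\rho_k)\ \text{ for }|w_{k+1}|<|w|<|w_k|,\qquad \psi''(w)=\lambda(\rho_0)\ \text{ for }|w|>|w_0| .$$

Then $1\le\psi''\le\Lambda$. Since $\lambda(\rho_j)-\lambda(\rho_k)=O((j-k)\delta)$ for $j\ge k$, integration gives $\psi'(w_k)=\lambda(\rho_k)w_k+O(\delta t_k)$. Let $f_0(z,w)=\frac12|z|^2+\psi(w)$. The residuals $r_k=g_k-\nabla f_0(x_k)$ are $O(\delta t_k)$, and only finitely many of them are nonzero.

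Let $b=(1-\rho_*)/5$. Since $|z_k|=t_k(1+O(\delta))$, the closed balls with centers $x_k$ and radii $bt_k$ are disjoint and do not contain the origin. Take a smooth function $\omega$ that is supported in the unit ball and equals $1$ near $0$, and put

$$f_1(x)=f_0(x)+\sum_{k\ge1}\omega\left(\frac{x-x_k}{bt_k}\right)r_k^T(x-x_k).$$

Then $\nabla f_1(x_k)=g_k$ for all $k\ge1$. The Hessian of $f_1-f_0$ has norm $O(\delta)$, which is at most $1/2$ for small $\delta$.

*Step 4: the first step.* Since $\rho_0=\rho_1=1/5$, the vectors $g_0$, $g_1$, $s_0$ and $s_1$ are exactly those of Step 1. The orthogonal projection of $g_0$ onto $s_0$ is $\hat g_0=-\frac65s_0$. The difference $g_0-\hat g_0$ is orthogonal to $s_0$ and $g_1$, and hence to $s_1$.

We replace $x_0$ by $\hat x_0=x_1-\frac12s_0$ and $g_0$ by $\hat g_0$. Then (A.1) remains valid, and the first step is an exact steepest descent step. Neither test holds at $k=1$, because $g_1^T\hat g_0=0$ and $\|\hat g_0\|\le\|g_0\|$.

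It remains to produce the gradient $\hat g_0$ at $\hat x_0$. Put $v=\hat g_0-\nabla f_1(\hat x_0)$. We have $\nabla f_1(\hat x_0)=\frac12(g_0+g_1)+O(\delta)$, and therefore

$$\hat x_0=\left(0.56,\ 0.08,\ \tfrac29\sqrt{0.6}\right)+O(\delta),\qquad v=\left(0.496,\ -0.272,\ 0.4\sqrt{0.6}\right)+O(\delta).$$

For small $\delta$, this gives $\|v\|^2<0.42$ and $v^T\hat x_0>0.3$. Hence $v^T(\hat x_0-x)>1/7$ whenever $\|x\|\le0.22$. By (A.3), this ball contains all $x_k$ with $k\ge1$. We finally define

$$f(x)=f_1(x)+\frac72\max\left\{0,\ v^T(x-\hat x_0)+\frac17\right\}^2 .$$

The added term is convex and vanishes near the origin and near every $x_k$ with $k\ge1$. Its gradient at $\hat x_0$ is $v$, and its Hessian has norm less than $3$.

Consequently, $f$ has all the prescribed gradients, and it satisfies Assumption 3.1 with $\mu=1/2$, $L=5$ and $M=\Lambda+4$. Near its minimizer $0$, it equals $\frac12x^TA_{\rho_*}x$. For large $k$, we have $x_{k+1}=\rho_*R_{\rho_*}x_k$, so that $E_{k+1}=\rho_*^2E_k$. Since $1-\rho_*=(1+\rho_*)^2/\Lambda\le4/\Lambda$, we conclude that $\rho_*^2\ge1-8/\Lambda$. □
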